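\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Lattices with an Exponentially Small Loss in the Deterministic Minkowski-Hlawka Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distance-spectrum bound of Domb and Feder exceeds the Minkowski-Hlawka average by a lattice-dependent factor $\alpha$.
We ask how small this factor can be when it must serve all nonnegative, radial, non-increasing functions.
In large dimension $n$ the answer is shown to be $1+e^{-\Theta(n)}$.
In particular, there is a lattice for which every centered ball of volume up to $e^{cn}$ contains no more nonzero points than the ensemble average.
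The same lattice meets the random-coding error bound, up to a factor $1+e^{-cn}$, for every isotropic noise.
The proof is non-constructive, and rests on a Poisson approximation of linear degree for random binary subspaces.
\end{abstract}

\section{Introduction}
Good lattice codes are usually shown to exist by averaging.
In Poltyrev's setting \cite{Poltyrev}, the error probability is bounded by the sum of a radial function $g$ over the nonzero lattice points.
The Minkowski-Hlawka-Siegel (MHS) theorem \cite{Siegel} then supplies a lattice of density $\beta$ for which this sum is at most $\beta\int g$.
That lattice depends on $g$, and therefore on the law and the level of the noise.

Domb and Feder \cite{DF}, following the Shulman-Feder bound for linear codes \cite{SF}, fix the lattice first.
Their deterministic MHS bound has the form
\begin{equation}
\label{eq_dmhs}
\sum_{x\in\Lambda\setminus\{0\}} g(x)\le \alpha\beta\int_{\R^n} g(x)\,dx,
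\end{equation}
where $\alpha$ is computed from the distance-spectrum of $\Lambda$.
The factor $\alpha$ multiplies the union term of their error bound, and shifts the argument of the error-exponent by $\frac1n\log\alpha$.
Let $\alpha(\Lambda)$, the \emph{spectrum penalty}, be the least factor that is valid for all nonnegative, radial, non-increasing $g$.

This paper asks how small the penalty can be.
A lattice with $\alpha(\Lambda)=1$ would satisfy the MHS inequality for all such functions at once.
The integers have this property.
For $n\ge2$ it is excluded by the classical oscillation theorems for the lattice point error \cite{CN}, but those theorems concern a fixed lattice and do not say how close to $1$ the penalty can come.

The main result is that, for all large $n$ and an absolute constant $c>0$,
\begin{equation}
\label{eq_main}
1+2^{-14n}\le\inf_\Lambda\alpha(\Lambda)\le 1+e^{-cn}.
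\end{equation}
Moreover, a lattice of unit density can keep its number of nonzero points at or below the volume in every centered ball up to volume $e^{cn}$, and none can do so beyond volume $2^{16n}$.
The best constants in these exponents are not determined.
A secondary result is a Poisson approximation for the intersections of a random binary subspace with exponentially many sparse pseudorandom sets.
It covers all polynomials whose degree is at most a small multiple of the dimension.

The closest earlier results describe the spectrum of a random lattice.
Building on Rogers \cite{Rogers56}, S\"odergren \cite{Sodergren} showed that it tends to a Poisson process, and Kim \cite{Kim} and Klartag \cite{KlartagPoisson} gave quantitative versions for volumes proportional to $n$.
Str\"ombergsson and S\"odergren \cite{SS} proved a Brownian limit for volumes $e^{o(n)}$.
In the Poisson model, the ballot theorem \cite{Takacs} gives the event $\alpha\le1+\varepsilon$ probability $\varepsilon/(1+\varepsilon)$.
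For fixed $\varepsilon$ this transfers to lattices and yields $\inf\alpha\to1$.
The upper bound in \eqref{eq_main} concerns an event that is exponentially rare in that model and involves exponentially many vectors, which these approximations do not reach.
Packing theorems control only an empty ball, of volume $cn^2$ in \cite{KlartagPacking}.
We know of no earlier bound on $\inf\alpha-1$ that decays faster than every power of $n$.

Section II defines the penalty, and section III bounds it from below.
Section IV presents the Poisson approximation, and section V constructs the polynomial to which it is applied.
Section VI combines the two into the upper bound, and section VII applies the result to decoding.
The longer proofs are in the appendix.

\section{The Spectrum Penalty}
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|X\|_q=(\E|X|^q)^{1/q}$.
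The penalty is unchanged by scaling, so lattices have unit density unless stated otherwise.
Let $V_n$ be the volume of the unit ball, and let
\[
N_\Lambda(v)=\#\{x\in\Lambda\setminus\{0\}: V_n\|x\|^n\le v\}
\]
be the cumulative distance-spectrum, indexed by volume.
Define the \emph{crossing volume} by $v^*(\Lambda)=\inf\{v>0:N_\Lambda(v)>v\}$.

\begin{lem}
\label{lem_ratio}
$\alpha(\Lambda)=\sup_{v>0}N_\Lambda(v)/v$.
\end{lem}
\begin{proof}
Indicators of closed centered balls show that $\alpha(\Lambda)$ is at least the supremum.
Conversely, write $g=\int_0^\infty\one\{g>u\}\,du$.
Each level set is a centered ball, so \eqref{eq_dmhs} holds with the supremum for each level set, and hence for $g$.
\end{proof}

The constant of \cite{DF}, the maximum of their function $\alpha^{\mathrm{opt}}(x)$, is the same supremum restricted to the support of $g$.
It increases to $\alpha(\Lambda)$ as the support grows.

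A \emph{random lattice} is one drawn from the MHS ensemble, the unique $\mathrm{SL}_n(\R)$-invariant probability measure on lattices of unit density.
We use two of its properties \cite{Siegel,Rogers55}.
For $1\le j<n$ and a Borel function $f\ge0$ on $(\R^n)^j$,
\begin{equation}
\label{eq_mean}
\E\sum_{\substack{x_1,\dots,x_j\in\Lambda\\ \text{linearly independent}}}f(x_1,\dots,x_j)=\int f .
\end{equation}
For $n\ge3$ and $v>0$,
\begin{equation}
\label{eq_var}
\E\,(N_\Lambda(v)-v)^2\le Cv .
\end{equation}

\section{A Lower Bound on $\alpha$}
The shortest vectors of the dual lattice force $N_\Lambda(v)-v$ to oscillate.
The following lemma measures this effect uniformly over all lattices.

\begin{lem}
\label{lem_osc}
For all sufficiently large $n$ and every $n$-dimensional lattice $\Lambda$ of unit density, there is $v>0$ with $N_\Lambda(v)>v+2^{-14n}v^2$.
\end{lem}
\begin{proof}
See appendix \ref{app_osc}.
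\end{proof}

\begin{thm}[Converse]
\label{thm_converse}
For all sufficiently large $n$, every $n$-dimensional lattice of unit density satisfies $\alpha(\Lambda)>1+2^{-14n}$ and $v^*(\Lambda)\le2^{16n}$.
\end{thm}
\begin{proof}
Put $\varepsilon=2^{-14n}$, and suppose that $\alpha(\Lambda)\le1+\varepsilon$.
Whenever $N_\Lambda(v)>0$ we have $2\le N_\Lambda(v)\le(1+\varepsilon)v$, so $v\ge1$.
Thus $N_\Lambda(v)\le v+\varepsilon v^2$ for all $v$, contrary to lemma \ref{lem_osc}.

Suppose next that $v^*(\Lambda)>2^{16n}$.
Then the minimal norm $\lambda_1$ satisfies $V_n\lambda_1^n\ge2$.
Balls of radius $\lambda_1/2$ around lattice points do not overlap, so for $v=V_n\rho^n$ with $\rho\ge\lambda_1$,
\[
N_\Lambda(v)\le(3\rho/\lambda_1)^n\le3^nv .
\]
For $v>2^{16n}$ this is at most $\varepsilon v^2$, while $N_\Lambda(v)\le v$ for the remaining $v$.
This again contradicts lemma \ref{lem_osc}.
\end{proof}

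\section{Poisson Approximation for Random Subspaces}
Our lattices will be sublattices of a denser lattice, selected by a random binary code.
This section treats the code alone.

Fix $\gamma=10^{-8}$.
For a large integer $r$, put
\[
G=\F_2^{5r},\qquad p=2^{-4r},\qquad \zeta=2^{-r/24}.
\]
Call disjoint sets $B_1,\dots,B_M\subset G\setminus\{0\}$, each of size $2^r$, \emph{admissible} if $M\le2^{\gamma r}$ and the following hold.
\begin{itemize}
\item For every $m$ and every nontrivial character $\chi$ of $G$, $\left|\sum_{x\in B_m}\chi(x)\right|\le\zeta2^r$.
\item No four distinct elements of $B=\bigcup_mB_m$ sum to zero.
\end{itemize}
Let $h_m=\one_{B_m}-p$, which has mean zero on $G$.

Linear dependencies can dominate the high moments of a random linear code.
Linial and Mosheiff \cite{LM} showed that only boundedly many moments of a weight count with exponentially large mean are Gaussian.
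For admissible sets, in contrast, every pattern of dependencies is suppressed by a factor that is exponentially small \emph{per unit of rank}.
The proof uses M\"obius inversion over subspaces, as does \cite{LM}.
Its second half bounds the chance that many combinations of random points of a set return to the set, a question studied for Hamming balls in \cite{GHK}.

\begin{lem}
\label{lem_pattern}
Let $r$ be sufficiently large, $B_1,\dots,B_M$ admissible, and $1\le s\le k\le\gamma r$.
Let $u_1,\dots,u_s$ be distinct nonzero binary vectors whose span has dimension $d$, and let $A$ be a uniformly random injective linear map from this span to $G$.
Then
\[
\sum_{m_1,\dots,m_s}\Big|\E\prod_{j=1}^sh_{m_j}(Au_j)\Big|\le\left(2^{6k}Mp\,2^{-100\gamma r}\right)^d .
\]
\end{lem}
\begin{proof}
See appendix \ref{app_pattern}.
\end{proof}

From here on, $Z=(Z_1,\dots,Z_M)$ denotes independent Poisson variables of mean $1$.

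\begin{thm}[Low-Degree Poisson Approximation]
\label{thm_poisson}
Let $r$ be sufficiently large and $B_1,\dots,B_M$ admissible.
Let $\mathcal C$ be a uniformly random $4r$-dimensional subspace of $G$, and put $Y_m=|\mathcal C\cap B_m|$.
Then every real polynomial $P$ in $M$ variables of total degree at most $\gamma r$ satisfies
\[
|\E P(Y)-\E P(Z)|\le2^{-\gamma r}\,\|P(Z)\|_2 .
\]
\end{thm}
\begin{proof}
See appendix \ref{app_poisson}.
\end{proof}

\section{Construction of a Certifying Polynomial}
To use theorem \ref{thm_poisson}, we need a polynomial that has positive Poisson mean and is positive only when the partial sums of its arguments stay below their means.
We take it of the form $Q^2(1-H)$, as in Selberg's lower bound sieve \cite{Selberg}.
Here $H\ge0$ detects a violation, and the weight $Q^2$ makes violations unlikely.
The degree must be linear in the number $T$ of dyadic scales controlled.
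A degree of order $T\log T$ would lose a logarithm in the exponent of \eqref{eq_main}.

\begin{thm}[Certificate]
\label{thm_cert}
There are absolute constants $C_0$ and $T_0$ with the following property.
For integers $T_0\le T\le T'$ and $M=2^{T'}-1$, there is a real polynomial $P$ in $M$ variables such that
\[
\deg P\le C_0T,\qquad \E P(Z)\ge\tfrac12,\qquad \|P(Z)\|_4\le e^{C_0T}.
\]
If $z$ is a vector of nonnegative integers with $P(z)>0$, then its partial sums $S_m=z_1+\dots+z_m$ satisfy
\begin{align}
S_m&\le\max(m-2,0), && 1\le m<2^T, \label{eq_low}\\
S_m&\le m+33m^{3/4}, && 2^T\le m\le M. \label{eq_mid}
\end{align}
\end{thm}
\begin{proof}
See appendix \ref{app_cert}.
\end{proof}

\section{An Upper Bound on $\alpha$}
Put $r=\lfloor n/10^4\rfloor$, $T'=\lfloor\gamma r\rfloor$ and $M=2^{T'}-1$.
Let $\Lambda_1$ be a random lattice, scaled to density $2^r$.
Let $\varphi:\Lambda_1\to G$ be a uniformly random surjective homomorphism, and let $\mathcal C$ be an independent uniformly random $4r$-dimensional subspace of $G$.
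Define
\[
\Lambda=\varphi^{-1}(\mathcal C).
\]
This sublattice has index $2^r$, and hence unit density.
The construction commutes with the action of $\mathrm{SL}_n(\R)$.
The law of $\Lambda$ is therefore invariant, so $\Lambda$ is itself a random lattice.

Order the pairs $\pm x$ of nonzero vectors of $\Lambda_1$ by norm, breaking ties by a fixed rule.
Divide them into consecutive \emph{shells} of $2^r$ pairs each.
Since $\varphi(x)=\varphi(-x)$, the map $\varphi$ is defined on pairs.
Let $B_m$ be the image of the $m$-th shell.

\begin{lem}
\label{lem_shells}
For all sufficiently large $n$, the following hold together with probability at least $1/2$ over $(\Lambda_1,\varphi)$.
\begin{itemize}
\item For each $m\le M$, all nonzero $x\in\Lambda_1$ with $V_n\|x\|^n\le2m-1$ lie in the first $m$ shells.
\item The map $\varphi$ is injective on the pairs in the first $M$ shells, and $B_1,\dots,B_M$ are admissible.
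\end{itemize}
\end{lem}
\begin{proof}
See appendix \ref{app_shells}.
\end{proof}

\begin{thm}[Achievability]
\label{thm_ach}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and all $e^{-cn}\le\varepsilon\le1/2$, a random $n$-dimensional lattice satisfies
\[
\Pr\big(\alpha(\Lambda)\le1+\varepsilon\ \text{ and }\ v^*(\Lambda)\ge1/\varepsilon\big)\ge\varepsilon^{C}.
\]
\end{thm}
\begin{proof}
Let $T$ be an integer with $T_0\le T\le c_1n$, where $c_1>0$ is a small absolute constant, and take $P$ from theorem \ref{thm_cert}.
For $c_1$ small enough and $n$ large, we have $T\le T'$, $2C_0T\le\gamma r$ and $2^{-\gamma r}e^{C_0T}\le1/4$.

Condition on $(\Lambda_1,\varphi)$ as in lemma \ref{lem_shells}.
Theorem \ref{thm_poisson}, applied to $P$ and to $P^2$, gives $\E P(Y)\ge1/4$ and $\E P(Y)^2\le2e^{2C_0T}$.
By the Cauchy-Schwarz inequality, $P(Y)>0$ with conditional probability at least $e^{-2C_0T}/32$.
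So with probability at least $e^{-2C_0T}/64$, the conclusions of lemma \ref{lem_shells} hold and the partial sums $S_m$ of $Y$ satisfy \eqref{eq_low} and \eqref{eq_mid}.

On this event, $Y_m$ is the number of pairs of the $m$-th shell that lie in $\Lambda$.
Given $0<v\le M$, choose $m\le M$ with $2m-3<v\le2m-1$.
Then $N_\Lambda(v)\le2S_m$.
If $m<2^T$, then \eqref{eq_low} gives $N_\Lambda(v)\le v$; in particular $v^*(\Lambda)\ge2^T$.
If $m\ge2^T$, then \eqref{eq_mid} gives $N_\Lambda(v)\le(1+C2^{-T/4})v$.

It remains to treat $v\ge M$.
Put $\theta=M^{-1/4}$ and $v_j=M(1+\theta)^j$.
Since $\Lambda$ is a random lattice, \eqref{eq_var} gives
\[
\Pr\big(N_\Lambda(v_j)>(1+\theta)v_j\text{ for some }j\ge0\big)\le\sum_{j\ge0}\frac{C}{\theta^2v_j}\le CM^{-1/4}.
\]
This is less than $e^{-2C_0T}/128$ when $c_1$ is small enough.
Outside this exceptional event, monotonicity gives $N_\Lambda(v)\le(1+\theta)^2v$ for all $v\ge M$.

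Hence, with probability at least $e^{-2C_0T}/128$, we have $\alpha(\Lambda)\le1+C2^{-T/4}$ and $v^*(\Lambda)\ge2^T$.
Finally take $T=\lceil4\log_2(1/\varepsilon)\rceil+T_1$, where $T_1$ is a large absolute integer.
\end{proof}

\begin{cor}[Smallest Penalty]
\label{cor_main}
For all sufficiently large $n$, over $n$-dimensional lattices of unit density,
\[
2^{-14n}\le\inf_\Lambda\alpha(\Lambda)-1\le e^{-cn},\qquad e^{cn}\le\sup_\Lambda v^*(\Lambda)\le2^{16n}.
\]
\end{cor}
\begin{proof}
Combine theorem \ref{thm_converse} with theorem \ref{thm_ach} at $\varepsilon=e^{-cn}$.
\end{proof}

\section{Application to Isotropic Noise}
Let a lattice of density $\beta$ be used with nearest-point decoding against an isotropically distributed additive noise $\mathbf z$.
This is maximum-likelihood decoding when the noise density is non-increasing in the norm, as on the AWGN channel.
The random-coding bound \cite{IZF,DF} states that for each noise law some lattice has error probability at most
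\[
P_{\mathrm{MHS}}=\E\min\big(1,\beta V_n\|\mathbf z\|^n\big).
\]
At an exponentially small relative cost, the lattice can be chosen before the noise.

\begin{thm}[Universal MHS Bound]
For all sufficiently large $n$ and every $\beta>0$, there is an $n$-dimensional lattice of density $\beta$ whose error probability under nearest-point decoding is at most $(1+e^{-cn})P_{\mathrm{MHS}}$ for every isotropic noise law.
\end{thm}
\begin{proof}
Scale a lattice from theorem \ref{thm_ach}, with $\varepsilon=e^{-cn}$, and argue as in \cite{DF}.
Given $\|\mathbf z\|=\rho$, the probability that $x$ is at least as close to $\mathbf z$ as the origin is a radial non-increasing function of $x$, with integral $V_n\rho^n$.
By the union bound and \eqref{eq_dmhs}, the conditional error probability is at most $\min(1,(1+e^{-cn})\beta V_n\rho^n)$.
Average over $\rho$.
\end{proof}

For these lattices, the shift $\nu[n]=\frac1n\log\alpha[n]$ in the error-exponent of \cite{DF} is at most $e^{-cn}$.
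Theorem \ref{thm_converse} concerns the penalty over all radii.
It gives no lower bound on the error probability, or on the penalty restricted to the radii that a particular channel uses.

\appendix
\subsection{Proof of Lemma \ref{lem_osc}}
\label{app_osc}
Put $\varepsilon=2^{-14n}$, and suppose that $\Delta(\rho)=v+\varepsilon v^2-N_\Lambda(v)$, with $v=V_n\rho^n$, is nonnegative for all $\rho>0$.
Let $\Lambda^*$ be the dual lattice, and let $F(z)=\sum_{y\in\Lambda^*\setminus\{0\}}e^{-\pi z\|y\|^2}$.
For $\operatorname{Re}w>0$, termwise integration and Poisson summation give
\[
I(w):=\int_0^\infty\Delta(\rho)\,2\pi w\rho\,e^{-\pi w\rho^2}d\rho
=1+\varepsilon a_nw^{-n}-w^{-n/2}F(1/w),
\]
where $a_n=n!/\Gamma(n/2+1)^2\le2^n$.
For real $w>0$ it follows that $I(w)\le1+\varepsilon2^nw^{-n}$.
Since $\Delta\ge0$, we also have $|I(w)|\le(|w|/\operatorname{Re}w)\,I(\operatorname{Re}w)$.
Take $w=1/z$ with $\operatorname{Re}z=1$, so that $\operatorname{Re}w=|z|^{-2}$.
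Then
\begin{equation}
\label{eq_line}
|z|^{n/2}|F(z)|\le1+\varepsilon2^n|z|^n+|I(w)|\le2|z|\left(1+\varepsilon2^n|z|^{2n}\right).
\end{equation}

Let $\lambda$ be the minimal norm of $\Lambda^*$.
By Minkowski's theorem, $\pi\lambda^2\le4\Gamma(n/2+1)^{2/n}\le n$ for large $n$.
The function $e^{\pi\lambda^2z}F(z)$ is bounded on $\operatorname{Re}z\ge1$, and is at least $2$ for real $z\ge1$.
Therefore
\[
D(z)=e^{\pi\lambda^2z}F(z)\,z^{n/2}(z+75)^{-2n-1}
\]
is holomorphic on this half-plane and tends to zero at infinity.
On the boundary, $|z+75|\ge\max(|z|,75)$, so \eqref{eq_line} gives $|D(z)|\le2e^n(75^{-2n}+\varepsilon2^n)$.
On the other hand, $D(25)\ge2\cdot5^n\cdot100^{-2n-1}$.
The maximum principle now yields
\[
\frac1{100}\left(\frac{45}{16e}\right)^n\le1+\varepsilon\,11250^n\le2 .
\]
Since $45>16e$, this is false for large $n$.

\subsection{Proof of Lemma \ref{lem_pattern}}
\label{app_pattern}
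After reordering and a choice of coordinates, $u_1,\dots,u_d$ are the standard basis $e_1,\dots,e_d$ of $\F_2^d$.
Let $A$ now be uniform over \emph{all} linear maps, so that the vectors $x_i=Ae_i$ are independent and uniform on $G$.
The event $\mathcal I$ that $A$ is injective has probability at least $1-2^{d-5r}\ge1/2$.
The sum in the lemma is thus at most $2\Xi$, where
\[
\Xi=\sum_{m_1,\dots,m_s}\Big|\E\Big[\one_{\mathcal I}\prod_{j=1}^sh_{m_j}(Au_j)\Big]\Big| .
\]
Put $w=\one_B+Mp$.
Then $\sum_m|h_m|\le w\le2$, and $w$ has mean $2Mp$.
Let $d'$ be the dimension of the span of $\{u_j:j>d\}$, and put $\eta=1/480$.

\emph{Case 1: $d'<\eta d$.}
M\"obius inversion over the subspaces $K\subseteq\F_2^d$ gives
\[
\one_{\mathcal I}=\sum_K(-1)^{\kappa}2^{\kappa(\kappa-1)/2}\,\one\{A|_K=0\},\qquad\kappa=\dim K .
\]
There are at most $2^{d^2}$ subspaces, so the absolute values of the coefficients sum to at most $2^{2kd}$.
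Let $\Xi_K$ be $\Xi$ with $\one_{\mathcal I}$ replaced by $\one\{A|_K=0\}$.

Suppose that $\kappa\ge\eta d$.
Choose $d-\kappa$ of the $e_i$ that are independent modulo $K$.
Their images are independent, uniform, and independent of $A|_K$.
Bounding every sum $\sum_m|h_m|$ by $w$, and the other copies of $w$ by $2$, we get
\[
\Xi_K\le2^s\,2^{-5r\kappa}(2Mp)^{d-\kappa}\le2^s(2Mp)^d\,2^{-\eta rd}.
\]

Suppose that $\kappa<\eta d$.
Let $U$ be spanned by $K$ and $\{u_j:j>d\}$, so that $\dim U\le2\eta d$.
Condition on $A|_U$, which fixes the indicator and all factors with $j>d$.
The conditional density of $(x_1,\dots,x_d)$, relative to the uniform law, is a sum of $2^{5r\dim U}$ characters of $G^d$ with coefficients $\pm1$.
Every Fourier coefficient of $h_m$, including the trivial one, has modulus at most $\zeta p$.
Hence the conditional mean of $\prod_{i\le d}h_{m_i}(x_i)$ has modulus at most $2^{10\eta rd}(\zeta p)^d$, and
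\[
\Xi_K\le2^sM^d\,2^{10\eta rd}(\zeta p)^d=2^s(Mp)^d\,2^{-rd/48}.
\]
Summing over $K$ gives $\Xi\le2^{2kd+s}(2Mp)^d2^{-\eta rd}$.

\emph{Case 2: $d'\ge\eta d$.}
Let $J\subseteq\{d+1,\dots,s\}$ index $d'$ linearly independent vectors.
Let $\widetilde\E$ denote expectation when the $x_i$ are independent with density $w/(2Mp)$ relative to the uniform law.
For every $J_0\subseteq J$,
\begin{equation}
\label{eq_xi}
\Xi\le2^s(2Mp)^d\,\Omega(J_0),\qquad
\Omega(J_0)=\widetilde\E\Big[\one_{\mathcal I}\prod_{j\in J_0}w(Au_j)\Big].
\end{equation}
Regard the $u_j$, $j\in J$, as the rows of a matrix $(u_{j,i})$.
Choose a row set $J'$ and two \emph{disjoint} column sets $F,F'$, all of one size $\ell$, such that the submatrices on $J'\times F$ and $J'\times F'$ are invertible.
Take $\ell$ as large as possible.

Suppose first that $\ell\ge d'/36$.
Write $\chi_y$, $y\in G$, for the characters, and put $b(y)=\widetilde\E\chi_y(x_1)$.
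Then $b(0)=1$ and $|b(y)|\le\zeta/2$ for $y\ne0$.
Parseval's identity gives $\sum_yb(y)^2\le1/(Mp)$, so
\[
2Mp\sum_y|b(y)|^3\le2Mp+\zeta\le2\zeta .
\]
Drop $\one_{\mathcal I}$ from $\Omega(J')$ and expand $w=2Mp\sum_yb(y)\chi_y$.
This gives
\[
\Omega(J')\le(2Mp)^\ell\sum_{y\in G^{J'}}\ \prod_{j\in J'}|b(y_j)|\prod_{i\in F\cup F'}\Big|b\Big(\sum_{j\in J'}u_{j,i}y_j\Big)\Big| .
\]
Both submatrices define bijections of $G^\ell$.
H\"older's inequality, applied to the three products over $J'$, $F$ and $F'$, therefore gives
\[
\Omega(J')\le\Big(2Mp\sum_y|b(y)|^3\Big)^\ell\le(2\zeta)^\ell\le2^d\,2^{-\eta rd/864}.
\]

Suppose now that $\ell<d'/36$.
Let $U$ be spanned by $\{u_j:j\in J'\}$ and $\{e_i:i\in F\cup F'\}$, so that $\dim U\le3\ell$.
We claim that each $u_j$, $j\in J$, lies in $U$ or in a coset $e_a+U$.
For $j\notin J'$, add rows of $J'$ to $u_j$ to obtain one vector that vanishes on $F$ and another that vanishes on $F'$.
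If the first were nonzero at $a$ and the second at $a'$, with $a\ne a'$ both outside $F\cup F'$, we could adjoin $j,a,a'$ to $J',F,F'$ and increase $\ell$.
So one of the two vectors has at most one nonzero coordinate outside $F\cup F'$, which proves the claim.

Modulo $U$, the rows span a space of dimension at least $d'-3\ell$.
Hence there is a set $J_0$ of at least $d'-3\ell$ rows of the form $e_a+v_a$, with distinct indices $a$ and with $v_a\in U$.
Each $v_a$ is nonzero, because the vectors $u_1,\dots,u_s$ are distinct.
Consequently
\[
\one_{\mathcal I}\prod_{j\in J_0}w(Au_j)\le\sum_{\sigma}\prod_aw(x_a+\sigma v_a),
\]
where $\sigma$ runs over the injective linear maps $U\to G$.
There are at most $2^{15r\ell}$ of them.
For $g\ne0$, admissibility gives $|B\cap(B+g)|\le2$, and so
\[
\widetilde\E\,w(x_a+g)\le\frac{2\cdot2^{-5r}+3M^2p^2}{2Mp}\le2^{1-r}.
\]
The $x_a$ are independent, so
\[
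\Omega(J_0)\le2^{15r\ell}\,2^{(1-r)(d'-3\ell)}\le2^d\,2^{-r(d'-18\ell)}\le2^d\,2^{-\eta rd/2}.
\]

Insert these two estimates in \eqref{eq_xi}.
Since $\eta/864>100\gamma$, in every case
\[
2\Xi\le2^{1+2kd+s+2d}(Mp)^d\,2^{-100\gamma rd}\le\left(2^{6k}Mp\,2^{-100\gamma r}\right)^d .
\]

\subsection{Proof of Theorem \ref{thm_poisson}}
\label{app_poisson}
Put $k=\lfloor\gamma r\rfloor$.
For $1\le s\le k$ and $\mathbf m=(m_1,\dots,m_s)$, define
\[
W_s(\mathbf m)=\E\sum_{\substack{x_1,\dots,x_s\in\mathcal C\setminus\{0\}\\ \text{distinct}}}\ \prod_{j=1}^sh_{m_j}(x_j).
\]
Realize $\mathcal C$ as the image of a uniformly random injective linear map $\F_2^{4r}\to G$.
The number of $s$-tuples of rank $d$ in $\F_2^{4r}$ is at most $\binom sd2^{4rd}2^{ds}\le(2^{2k}/p)^d$.
By lemma \ref{lem_pattern},
\begin{equation}
\label{eq_W}
\sum_{\mathbf m}|W_s(\mathbf m)|\le\sum_{d\ge1}\left(2^{8k}M2^{-100\gamma r}\right)^d\le2^{-90\gamma r}.
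\end{equation}

Let $D_mP(z)=P(z+e_m)-P(z)$.
For $x\in G$, the operator
\[
1+\sum_m\one_{B_m}(x)D_m=\Big(1+p\sum_mD_m\Big)+\sum_mh_m(x)D_m
\]
shifts the argument by $e_m$ if $x\in B_m$, and does nothing if $x\notin B$.
The bracketed term is its average over a uniform $x$.
Multiply these commuting operators over the $L=2^{4r}-1$ nonzero points of $\mathcal C$, apply the product to $P$, and evaluate at $0$.
The result is $P(Y)$.
More than $k$ differences annihilate $P$, so
\begin{equation}
\label{eq_expand}
\E P(Y)=\E P(X^{(0)})+\sum_{s=1}^k\frac1{s!}\sum_{\mathbf m}W_s(\mathbf m)\,\E\big[D_{m_1}\cdots D_{m_s}P(X^{(s)})\big].
\end{equation}
Here $X^{(s)}_m$ counts how many of $L-s$ independent uniform points of $G$ fall in $B_m$.

Let $f_s$ be the likelihood ratio of $X^{(s)}$ with respect to $Z$.
At a vector with coordinate sum $j\le L-s$,
\begin{align*}
f_s&=e^M(1-Mp)^{L-s-j}\prod_{i=0}^{j-1}p(L-s-i)\\
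&\le\exp\Big(p\big[M(1+s+j)-j(j-1)/2\big]\Big)\\
&\le\exp\Big(p\big[M(1+s)+(M+\tfrac12)^2/2\big]\Big)\le1+2^{-2r}.
\end{align*}
Elsewhere $f_s=0$.
Thus $\E(f_0(Z)-1)^2=\E f_0(Z)^2-1\le2^{-2r}$, and $|\E P(X^{(0)})-\E P(Z)|\le2^{-r}\|P(Z)\|_2$.

Write $(z)_a$ for the falling factorial.
A Poisson variable of mean $1$ satisfies $\E(Z_1)_a^2=\sum_i\binom ai^2i!\le2^aa!$.
For a nonnegative integer vector $\mathbf a$ with coordinate sum at most $s$, it follows that
\[
\E|P(Z+\mathbf a)|=\E\Big[|P(Z)|\prod_m(Z_m)_{a_m}\Big]\le\sqrt{2^ss!}\,\|P(Z)\|_2 .
\]
An $s$-fold difference consists of $2^s$ such shifts, and $f_s\le2$.
So the last expectation in \eqref{eq_expand} has modulus at most $2\sqrt{8^ss!}\,\|P(Z)\|_2$.
Since $\sum_s\sqrt{8^s/s!}$ converges, \eqref{eq_W} bounds the total error by $(2^{-r}+C2^{-90\gamma r})\|P(Z)\|_2$.
This proves the theorem for large $r$.

\subsection{Proof of Theorem \ref{thm_cert}}
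\label{app_cert}
We choose absolute constants $R$, $K$, $i_0$ and $T_0$, in this order.
Means and $L^q$ norms of functions of $z$ are taken at $z=Z$.

\emph{1) A norm on each scale.}
For $0\le i<T'$, let $I_i=\{2^i,\dots,2^{i+1}-1\}$.
For each level $0\le\ell\le i$, split $I_i$ into $2^\ell$ equal intervals, and give each such interval $I$ the weight $\omega_I=2^{\ell/2-2i}$.
Sums over $I$ run over all these intervals at all levels.
With $y(I)=\sum_{m\in I}y_m$, define a norm on $\R^{I_i}$ by
\[
|y|_i=\Big(\sum_I\omega_I\,y(I)^4\Big)^{1/4}.
\]
Let $\one$ be the all-ones vector.
Summing geometric series gives
\begin{equation}
\label{eq_weights}
\sum_I\omega_I\le2^{1-i/2},\qquad\sum_I\omega_I|I|^2\le4,\qquad|\one|_i\le2^{1+i/2}.
\end{equation}
An interval of level $\ell$ satisfies $|y(I)|\le2^{i/2-\ell/8}|y|_i$.
An initial segment $I'$ of $I_i$ is a disjoint union of at most one interval from each level.
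Hence
\begin{equation}
\label{eq_segment}
|y(I_i)|\le2^{i/2}|y|_i,\qquad|y(I')|\le13\cdot2^{i/2}|y|_i .
\end{equation}

By Bernstein's inequality, a centered sum of independent Bernoulli and Poisson variables with variance $\sigma^2$ has $L^q$ norm at most $Cq(1+\sigma)$ for $q\ge1$.
Suppose that each $\xi(I)$ is such a sum, with variance $\sigma_I^2$.
The triangle inequality then gives, for $j\ge1$,
\begin{equation}
\label{eq_moment}
\big\|\,|\xi|_i^4\,\big\|_j\le Cj^4\sum_I\omega_I(1+\sigma_I^4).
\end{equation}
By \eqref{eq_weights}, \eqref{eq_moment} and Markov's inequality, there is an absolute $R\ge1$ such that
\begin{equation}
\label{eq_R}
\Pr\big(|Z'-\lambda\one|_i\le R/2\big)\ge1/2
\end{equation}
whenever $Z'$ has independent Poisson coordinates of mean $\lambda\le1$.

Put $K=100R$ and $\lambda_i=1-K2^{-i/2}$.
Take $i_0$ large enough that $\lambda_{i_0}\ge1/2$; it will be enlarged in step 5.
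For $i\ge i_0$, define the quartic polynomial $b_i(z)=|z-\lambda_i\one|_i^4$.
Since $|\one-\lambda_i\one|_i\le2K$, \eqref{eq_moment} gives
\begin{equation}
\label{eq_b}
\|b_i\|_j\le Cj^4\qquad(j\ge1).
\end{equation}

\emph{2) The polynomial $H$.}
Put $b_*(z)=\sum_{m<2^{i_0}}z_m$ and $j_i=\lceil\log_2i\rceil$.
Define
\[
H=b_*+\sum_{i_0\le i<T}\Big(\frac{b_i}{(4R)^4}\Big)^{j_i}+\sum_{T\le i<T'}2^{-i}b_i .
\]
Its degree is at most $4\lceil\log_2T\rceil$.
By \eqref{eq_b}, uniformly in $T'$,
\begin{equation}
\label{eq_H}
\|H\|_{2T}\le\exp(C\log^2T).
\end{equation}

We check that $H(z)<1$ implies \eqref{eq_low} and \eqref{eq_mid} for a nonnegative integer vector $z$.
Every term of $H(z)$ is nonnegative, and hence less than $1$.
First, $z_m=0$ for $m<2^{i_0}$.
Next, $|z-\lambda_i\one|_i<4R$ for $i_0\le i<T$, so \eqref{eq_segment} gives $z(I_i)-2^i\le-96R\,2^{i/2}$.
Together with $2^{i_0}-1\ge K2^{i_0/2}$, this shows that
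\[
S_{2^i-1}-(2^i-1)\le-67R\,2^{i/2}\qquad(i_0\le i\le T).
\]
Within a block $i_0\le i<T$, \eqref{eq_segment} allows $S_m-m$ to rise by at most $52R\,2^{i/2}$.
Thus $S_m-m\le-2$ throughout the block, which proves \eqref{eq_low}.
Within a block $i\ge T$ we have $|z-\lambda_i\one|_i<2^{i/4}$, so the rise is at most $13\cdot2^{3i/4}$.
Summing over $i\le\log_2m$ proves \eqref{eq_mid}.

\emph{3) The resampling semigroup.}
Given $z$, form $Z^t$ by keeping each of the $z_m$ units in coordinate $m$ independently with probability $e^{-t}$, and adding an independent Poisson variable of mean $1-e^{-t}$ to each coordinate.
Let $\mathsf P_tf(z)=\E f(Z^t)$.
We recall its standard properties \cite{LP}.
It is a self-adjoint Markov semigroup on $L^2$ of the law of $Z$, and $\mathsf P_t=\sum_{s\ge0}e^{-ts}\Pi_s$.
Here $\Pi_s$ is the orthogonal projection onto the span of the products of Charlier polynomials of total degree $s$.
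The energy of $f$ is
\[
\mathcal E(f):=\sum_ss\|\Pi_sf\|_2^2=\sum_m\|D_mf\|_2^2,\qquad D_mf(z)=f(z+e_m)-f(z).
\]
If $\|f\|_2=1$, Jensen's inequality gives
\begin{equation}
\label{eq_jensen}
\|\mathsf P_tf\|_2\ge e^{-t\mathcal E(f)}.
\end{equation}

Stein's theorem \cite[Ch.~III]{Stein} states that a self-adjoint Markov semigroup is a contraction on $L^q$, $1<q<\infty$, at complex times $\tau$ with $|\arg\tau|<\frac\pi2(1-|2/q-1|)$.
For $q=16$ this includes $\tau=16+\mathrm i\theta$ with $|\theta|\le\pi$.
Following Pisier \cite{Pisier}, write $\Pi_s=\frac1{2\pi}\int_{-\pi}^{\pi}e^{s(16+\mathrm i\theta)}\mathsf P_{16+\mathrm i\theta}\,d\theta$.
It follows that
\begin{equation}
\label{eq_stein}
\|\Pi_sf\|_{16}\le e^{16s}\|f\|_{16}.
\end{equation}

\emph{4) A weight with bounded energy on each scale.}
For $i_0\le i<T$, let $\Phi_i$ be $\max(R^4-b_i,0)$ divided by its $L^2$ norm.
That norm is bounded below.
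Indeed, on the block $I_i$, the likelihood ratio of Poisson coordinates of mean $\lambda_i$ with respect to $Z$ has second moment $\exp(2^i(1-\lambda_i)^2)=e^{K^2}$.
So \eqref{eq_R} and the Cauchy-Schwarz inequality give $\Pr(b_i(Z)\le R^4/16)\ge e^{-K^2}/4$.
It follows that $\Phi_i\le C$ and $|D_m\Phi_i|\le C|D_mb_i|$.
Since $b_i$ has degree $4$,
\[
\mathcal E(\Phi_i)\le C\mathcal E(b_i)\le4C\|b_i\|_2^2\le C.
\]
Let $\Phi_*$ be the indicator of $\{b_*=0\}$, normalized in the same way.
Its maximum and its energy depend only on $i_0$.

Put $\Phi=\Phi_*\prod_{i_0\le i<T}\Phi_i$.
The factors depend on disjoint sets of coordinates, so $\|\Phi\|_2=1$ and their energies add.
Thus $\Phi\le e^{CT}$ and $\mathcal E(\Phi)\le C_1T$ for an absolute $C_1$.
Define
\[
t=T^{-1/2},\qquad\Psi=\mathsf P_t\Phi/\|\mathsf P_t\Phi\|_2 .
\]
Then $\Psi$ is the product of the normalized factors $\Psi_i=\mathsf P_t\Phi_i/\|\mathsf P_t\Phi_i\|_2$, including the one with index $*$.
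By \eqref{eq_jensen}, $0\le\Psi\le e^{CT}$.

\emph{5) The mean of $H$ under the weight.}
Let $f\ge0$ depend only on the coordinates of one factor $\Phi_i$, where $i=*$ is allowed.
For large $T$, \eqref{eq_jensen} gives $\|\mathsf P_t\Phi_i\|_2^2\ge1/2$.
Using $(\mathsf P_t\Phi_i)^2\le\mathsf P_t(\Phi_i^2)$ and self-adjointness, we get
\begin{equation}
\label{eq_local}
\E[\Psi^2f]=\E[\Psi_i^2f]\le2\,\E[\Phi_i^2\,\mathsf P_tf]\le2\sup_{z:\Phi_i(z)>0}\mathsf P_tf(z).
\end{equation}

Take $i_0\le i<T$ and $z$ with $\Phi_i(z)>0$.
Put $y=z-\lambda_i\one$, so that $|y|_i\le R$.
Then
\[
Z^t-\lambda_i\one=e^{-t}y+(1-e^{-t})(1-\lambda_i)\one+\xi,
\]
where $\xi$ is centered.
The variance of $\xi(I)$ satisfies $\sigma_I^2\le t(z(I)+|I|)\le t(2|I|+|y(I)|)$.
Hence $\sigma_I^4\le t^2(8|I|^2+1+y(I)^4)$, and \eqref{eq_weights} and \eqref{eq_moment} give
\[
\big\|\,|\xi|_i^4\,\big\|_{j_i}\le Cj_i^4\,(2^{-i/2}+T^{-1}).
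\]
This constant $C$ does not depend on $i_0$.
For $i_0$ and $T_0$ large, the right-hand side is at most $(R/2)^4$, and $2Kt\le R/2$.
So $|Z^t-\lambda_i\one|_i$ has $L^{4j_i}$ norm at most $2R$.
By \eqref{eq_local}, the term of $H$ with index $i$ contributes at most $2\cdot16^{-j_i}\le2i^{-4}$ to $\E[\Psi^2H]$.

Again by \eqref{eq_local}, $b_*$ contributes at most $2t\,2^{i_0}$.
The terms with $i\ge T$ are independent of $\Psi$, and contribute at most $C2^{-T}$ in total.
Choosing first $i_0$ and then $T_0$ large, we obtain
\begin{equation}
\label{eq_psiH}
\E[\Psi^2H]\le1/8 .
\end{equation}

\emph{6) Truncation to a polynomial.}
Put $k=\lceil(C_1+1)T\rceil$ and $Q=\sum_{s\le k}\Pi_s\Psi$.
By the spectral decomposition of $\mathsf P_t$, \eqref{eq_jensen} and \eqref{eq_stein},
\[
\|\Psi-Q\|_2\le e^{-tk+tC_1T}\le e^{-\sqrt T},\qquad\|Q\|_{16}\le e^{CT}.
\]
H\"older's inequality and \eqref{eq_H} now give
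\[
\E[(\Psi-Q)^2H]\le\|\Psi-Q\|_2^{2-2/T}\,\|\Psi-Q\|_4^{2/T}\,\|H\|_{2T}\le C\exp\big(-\sqrt T+C\log^2T\big).
\]
With \eqref{eq_psiH} and $Q^2\le2\Psi^2+2(\Psi-Q)^2$, this shows that $\E[Q^2H]\le1/3$ for $T_0$ large.
Also $\E Q^2\ge1-e^{-2\sqrt T}$.

Set $P=Q^2(1-H)$.
Then $\E P\ge1/2$ and $\deg P\le CT$.
Furthermore, $\|P\|_4\le\|Q\|_{16}^2\|1-H\|_8\le e^{CT}$.
Finally, $P(z)>0$ implies $H(z)<1$, so step 2 completes the proof.

\subsection{Proof of Lemma \ref{lem_shells}}
\label{app_shells}
By \eqref{eq_mean} and \eqref{eq_var}, the number of pairs of $\Lambda_1$ in the centered ball of volume $v$ has mean $2^{r-1}v$ and variance at most $C2^rv$.
Apply Chebyshev's inequality at $v=2m-1$ for each $m\le M$, and at $v=4M$.
Except with probability $CM^22^{-r}$, the first assertion holds and the first $M$ shells lie in the centered ball $\mathcal B$ of volume $4M$.

The expected number of nonzero points of $\Lambda_1$ in $\mathcal B$ is $V=4M2^r\le2^{2r}$.
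Formula \eqref{eq_mean} bounds the probabilities of three further events.
\begin{itemize}
\item Some nonzero lattice vector lies in $\frac12\mathcal B$.
The probability is at most $V2^{-n}$.
\item Two linearly independent lattice vectors in $\mathcal B$ form an angle whose cosine exceeds $1/12$ in modulus.
By the standard bound on spherical caps, the probability is at most $2V^2e^{-n/288}$.
\item For some $j\le12$, linearly independent lattice vectors $x_1,\dots,x_j\in\mathcal B$ have sum $2y$ with $y\in\Lambda_1$.
Apply \eqref{eq_mean} to $(x_1,\dots,x_{j-1},y)$, which is also linearly independent.
The probability is at most $12V^{12}2^{-n}$.
\end{itemize}
All three bounds tend to zero, because $r\le n/10^4$.

Assume that none of these events occurs.
Every nonzero lattice vector in $\mathcal B$ is then primitive, so any two from different pairs are linearly independent.
Take up to $12$ vectors in $\mathcal B$ from different pairs.
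After normalization their Gram matrix is strictly diagonally dominant, so they are linearly independent over $\R$.
Their sum is therefore not in $2\Lambda_1$.
Hence any $12$ pairs from the first $M$ shells are linearly independent in $\Lambda_1/2\Lambda_1$.

Under a uniformly random homomorphism $\Lambda_1\to G$, the images of these $M2^r$ pairs are thus uniform and $12$-wise independent.
The probability that the images of some one, two or four distinct pairs sum to zero is at most $3(M2^r)^42^{-5r}=3M^42^{-r}$.
For a nontrivial character, the sum of its values over the images of one shell has twelfth moment at most $C2^{6r}$.
That sum exceeds $\zeta2^r$ in modulus with probability at most $C2^{-11r/2}$.
A union bound over shells and characters gives $CM2^{-r/2}$.

Both probabilities tend to zero.
A uniformly random homomorphism is surjective with probability at least $1-2^{5r-n}\ge1/2$, so conditioning on surjectivity at most doubles them.
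This proves the lemma.

\end{document}
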